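# Existence of Optimal Sensing Schedules in Finite-Horizon Linear-Quadratic Control: Classification and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Ngo and Das add a price for sensing time to linear-quadratic control and derive switching laws from the minimum principle. This paper determines the plants for which an optimal on/off schedule always exists. We treat their formulation in which the input is unconstrained and optimized while the sensor is on, and zero while it is off. The horizon is finite, there is no terminal cost, $(Q,A)$ is observable, and $B$ has full column rank. A linear-algebra test divides all such plants into three classes. In the first, it is always optimal to sense on an initial interval and then stop. The second contains only single-input plants, and its optimal schedules have a number of switches bounded independently of the initial state and the sensing price. In the third, for every horizon and price, no optimal schedule exists on a nonempty open set of input weights and initial states. With at least two states and a positive definite state weight, almost every plant belongs to the third class.

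## 1 Introduction

When sensing time is priced, a regulator must choose both its input and the times at which its sensor runs. Tran, Ngo and Das [1] formulate several versions of this problem and reduce each to a Two-Point Boundary Value Problem (TPBVP). For a predefined gain, they give commutation and sign conditions under which one switch suffices. For an optimized input [1, Section 3.3], they show that the minimized Hamiltonian is concave in the switching variable, and they state that singular intervals do not arise.

Concavity makes the pointwise minimizers binary. It does not prevent "on" and "off" from tying throughout an interval. If the best behavior during a tie is a fractional duty cycle, every on/off schedule can be improved, and the TPBVP has no solution. We therefore ask: *for which plants does an optimal sensing schedule always exist, and for which is it always "sense, then stop"?*

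The closest earlier results give necessary conditions or conditional existence. Srikant and Chatterjee [2] study the same cost with a jamming signal in place of the sensor, and prove that solutions of the TPBVP are locally optimal. Ito and Kunisch [3] prove sufficiency results for $L^0$ penalties under the assumption that the tie set has measure zero. The convex relaxation used below, and the possibility that the original problem is unsolvable, are discussed by Wachsmuth [4]; see also [5]. For maximum hands-off control, which has bounded inputs and no state cost, existence and switching bounds follow from normality [6, 7]. Malyuta and Açıkmeşe [8] give sufficient conditions for exact relaxation with on/off inputs, combining absence of zeros with nondegeneracy hypotheses on the switching function. We know of no earlier condition on the plant that is both necessary and sufficient for the present problem.

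For the optimized-input problem, under the assumptions of Section 2, the contributions are:

1. "Sense, then stop" is optimal for all data if and only if $A^2B$ is a scalar multiple of $B$ and $(QA-A^\top Q)B=0$.
2. With two or more inputs, the same condition is necessary and sufficient for an optimal schedule merely to exist for all data.
3. With one input, existence for all data is equivalent to a rank condition. For a minimal plant with one weighted output, the condition says that the plant has no zeros. When the rank condition fails, almost every initial state has no optimal schedule once the sensing price is small and the input weight is small relative to it.

Section 2 defines the problem and the three classes. Section 3 develops the tools. Section 4 proves existence and switching bounds, and Section 5 proves nonexistence and completes the classification. Section 6 gives examples, and Section 7 concludes.

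## 2 Problem Statement

Consider the system and cost

$$\dot X=AX+zBu,\qquad X(0)=X_0\in\mathbb R^n, \tag{1}$$

$$J=\int_0^T\left(X^\top QX+u^\top Ru+sz\right)dt. \tag{2}$$

The schedule $z:[0,T]\to\{0,1\}$ is measurable, and $u\in L^2(0,T;\mathbb R^m)$. The weights satisfy $Q\succeq0$, $R\succ0$ and $s>0$. Functions that agree almost everywhere are identified. We call $(A,B,Q)$ the *plant* and $(R,s,T,X_0)$ the *data*.

Throughout, **$(Q,A)$ is observable and $B$ has full column rank $m\ge1$.** Controllability is not assumed. Define

$$M=\begin{bmatrix}A&0\\Q&-A^\top\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}0&B^\top\end{bmatrix}. \tag{3}$$

The classification uses two integers:

- $r$ is the least positive integer with $QA^{r-1}B\ne0$.
- $\nu$ is the degree of the monic polynomial $d$ of least degree with $d(M)\mathcal B=0$.

For one input, $\nu$ is the rank of the controllability matrix of $(M,\mathcal B)$. We also put $\Gamma=(A^{r-1}B)^\top QA^{r-1}B$, which is nonzero and positive semidefinite. Lemma 2 shows that $\nu\ge2r$. Table 1 defines the classes and summarizes Theorem 1.

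**Table 1. The three classes of plants**

| Class | Condition | Optimal schedule |
|---|---|---|
| I | $\nu=2$ | Always exists; sense, then stop |
| II | $m=1$ and $\nu=2r\ge4$ | Always exists; finitely many switches |
| III | All other plants | Fails to exist on an open set of $(R,X_0)$ |

## 3 Theoretical Development

### 3.1 The Relaxed Problem

A *trajectory* is a solution $Z=(X,\mu)$, with input $v\in L^2$, of

$$\dot Z=MZ+\mathcal Bv,\qquad \mu(T)=0,\qquad \psi=\mathcal CZ=B^\top\mu. \tag{4}$$

The co-state of [1] is $\lambda=-2\mu$. If $\dot{\tilde X}=A\tilde X+B\tilde v$, differentiating $\mu^\top\tilde X$ gives

$$\int_0^T\left(X^\top Q\tilde X+\psi^\top\tilde v\right)dt=-\mu(0)^\top\tilde X(0). \tag{5}$$

Let $\Theta(x)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $x<0$, $x=0$ or $x>0$. Given $S\succeq0$, an *extremal* is a trajectory with $X(0)=X_0$ and

$$v=\theta S\psi,\qquad \theta\in\Theta(\psi^\top S\psi-s)\quad\text{a.e.} \tag{6}$$

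The original problem corresponds to $S=R^{-1}$, but singular $S$ will also be useful. An extremal determines its $\theta$. Multiplying $Z$ and $v$ by $c\ne0$, and $s$ by $c^2$, gives an extremal with the same $\theta$. A *fractional interval* is an interval of positive length on which $0<\theta<1$ a.e.

The first lemma is the standard relaxation argument (compare [3, 4]).

**Lemma 1.** *An extremal exists for every $S\succeq0$. It is unique if $\Gamma$ is positive definite on the range of $S$. For $S=R^{-1}$, the minimizers of (2) are exactly the pairs $(z,u)=(\theta,v)$ given by extremals with binary $\theta$.*

**Proof:** For $a\in\mathbb R^m$, let $\phi(a)=2\sqrt s\,|a|$ if $|a|^2\le s$, and $\phi(a)=|a|^2+s$ otherwise. With $v=S^{1/2}a$, consider

$$\bar J(a)=\int_0^T\left(X^\top QX+\phi(a)\right)dt. \tag{7}$$

This functional is convex, continuous and coercive on $L^2$, so it attains a minimum $J^*$. By (5), the gradient of its first term is $-2S^{1/2}\psi$. Hence $a$ is a minimizer exactly when $2S^{1/2}\psi\in\partial\phi(a)$ a.e. This inclusion says that $a=\theta S^{1/2}\psi$, with $\theta$ as in (6). The extremals are therefore the trajectories of the minimizers, and

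$$J^*=\int_0^T\left[X^\top QX+\theta(\psi^\top S\psi+s)\right]dt. \tag{8}$$

The first term of (7) is strictly convex in $Q^{1/2}X$. Thus the difference of two extremals satisfies $Q\tilde X=0$. Differentiating $r$ times gives $QA^r\tilde X+QA^{r-1}B\tilde v=0$. Under the hypothesis on $\Gamma$, this implies $|\tilde v|\le C|\tilde X|$, and Gronwall's inequality gives uniqueness.

Now let $S=R^{-1}$. Then $u^\top Ru+sz\ge\phi(R^{1/2}zu)$. Equality holds exactly when $z=0$ and $u=0$, or when $z=1$ and $u^\top Ru\ge s$. Thus $J\ge J^*$. Choose binary $z_k$ converging weak-$*$ to $\theta$, and put $u_k=z_kS\psi$. By (8), $J(z_k,u_k)\to J^*$, so $\inf J=J^*$.

A pair attaining $J^*$ minimizes (7) and satisfies the equality conditions, so it gives an extremal with $\theta=z$. Conversely, a binary extremal has cost $J^*$ by (8). $\square$

### 3.2 The Equation of the Switching Function

The lower left block of $M^j$ is $\sum_{i+k=j-1}(-A^\top)^iQA^k$. Consequently,

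$$\begin{aligned}
&M^j\mathcal B=(A^jB,\,0),\qquad \mathcal CM^jZ=(-1)^j(A^jB)^\top\mu &&(j<r),\\
&\mathcal CM^j\mathcal B=0\quad(j<2r-1),\qquad \mathcal CM^{2r-1}\mathcal B=(-1)^{r-1}\Gamma .
\end{aligned} \tag{9}$$

Every trajectory therefore has $\psi^{(j)}(T)=0$ for $j<r$, and

$$\psi^{(j)}=\mathcal CM^jZ\quad(j<2r),\qquad \psi^{(2r)}=\mathcal CM^{2r}Z+(-1)^{r-1}\Gamma v. \tag{10}$$

With $\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, we have $\mathcal C=\mathcal B^\top\Omega$ and $\Omega M=-M^\top\Omega$. Hence

$$\mathcal CM^j=(-1)^j(M^j\mathcal B)^\top\Omega. \tag{11}$$

We write $D=d/dt$.

**Lemma 2.** *Every plant has $\nu\ge2r$. If $\nu=2r$, then $\Gamma\succ0$, and $\ell=(-1)^rd$ factors as $\ell(\sigma)=q(-\sigma)q(\sigma)$ with $q$ real and monic. In that case every trajectory satisfies*

$$L\psi=-\Gamma v,\qquad L=\ell(D). \tag{12}$$

*Conversely, when $\nu=2r$, every $\psi\in W^{2r,\infty}$ with $\psi^{(j)}(T)=0$ for $j<r$ comes from a trajectory with $v=-\Gamma^{-1}L\psi$.*

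**Proof:** If $\nu<2r$, multiplying $d(M)\mathcal B=0$ by $\mathcal CM^{2r-1-\nu}$ gives $\Gamma=0$, a contradiction.

Let $\nu=2r$, and put $G(\sigma)=Q^{1/2}(\sigma I-A)^{-1}B$. Then $\mathcal C(\sigma I-M)^{-1}\mathcal B=-G(-\sigma)^\top G(\sigma)$. The matrix $(d(\sigma)I-d(M))(\sigma I-M)^{-1}$ is a monic polynomial in $M$ of degree $2r-1$. By (9),

$$\ell(\sigma)\,G(-\sigma)^\top G(\sigma)=\Gamma .$$

Taking traces shows that $\ell$ is real and nonnegative on the imaginary axis. It is therefore even and has the stated spectral factorization. If $\Gamma e=0$, then $Ge\equiv0$. Observability gives $Be=0$, so $e=0$.

Since $d$ is even, (11) gives $\mathcal Cd(M)=0$, and (12) follows from (10).

For the converse, take $Z(T)=\sum_{i<r}M^i\mathcal Bc_i$, which has $\mu(T)=0$. Matching $\psi^{(j)}(T)$ for $r\le j<2r$ is a block triangular system for the $c_i$, with diagonal blocks $\pm\Gamma$. Solve it and integrate (4) backward. Uniqueness for (12) shows that the output is $\psi$. $\square$

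When $\nu=2r$, Gronwall's inequality gives

$$\|f\|_{H^r(t_0,T)}^2\le C\int_{t_0}^T(q(D)f)^2dt\quad\text{if } f^{(j)}(T)=0\text{ for }j<r, \tag{13}$$

with $C$ independent of $t_0\in[0,T)$. If $f\in W^{2r,\infty}$ and the same derivatives vanish at $t_0$, the integral equals $\int fLf\,dt$.

Still assuming $\nu=2r$, choose input coordinates with $\Gamma=I$. For $S=\operatorname{diag}(\kappa_i)\succ0$ and $y=(S/s)^{1/2}\psi$, the extremal equations become

$$Ly_i=-\kappa_i\theta y_i,\qquad \theta\in\Theta(|y|^2-1),\qquad y^{(j)}(T)=0\quad(j<r). \tag{14}$$

**Lemma 3.** *Let $\nu=2r$. For any prescribed values $y^{(j)}(t_0)$, $j<r$, system (14) has a solution in $W^{2r,\infty}(t_0,T)$. Every such solution comes from an extremal on $[t_0,T]$ with a suitable initial state.*

**Proof:** Among $H^r$ functions with the given values at both ends, minimize

$$\int_{t_0}^T\Big[\sum_i\kappa_i^{-1}(q(D)y_i)^2+(|y|^2-1)_+\Big]dt .$$

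This functional is convex and continuous, and it is coercive by (13). The subdifferential of $(|y|^2-1)_+$ is $2\Theta(|y|^2-1)y$. A minimizer therefore satisfies (14) in distributions. The right-hand side is bounded, so $y\in W^{2r,\infty}$. The last assertion follows from Lemma 2. $\square$

### 3.3 Detection and Persistence of Singular Intervals

To produce a fractional interval, we must show that a switching function vanishes identically on it. The tool is a "dead core" estimate. Energy arguments of this kind for equations of arbitrary order go back to Bernis [9]. We prove the version needed here by De Giorgi iteration.

**Lemma 4.** *Fix a compact interval $I$, an integer $r\ge1$, and $c,N>0$. There is $\varepsilon>0$ with the following property. Let $P=(-1)^rD^{2r}+\sum_{j<2r}a_jD^j$ have constant coefficients with $|a_j|\le N$. If $w\in W^{2r,\infty}(I)$ satisfies*

$$w\,Pw\le-c|w|\quad\text{a.e.},\qquad \int_I\left((w^{(r)})^2+|w|\right)dt\le\varepsilon,$$

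*then $w=0$ on the middle half of $I$.*

**Proof:** Let $I_k$ be the concentric interval of length $(1+2^{-k})|I|/2$, and put $E_k=\int_{I_k}((w^{(r)})^2+|w|)\,dt$. Assume $\varepsilon\le1$, and set $\rho=1/(2r+1)$. For $j<r$ and $b=(2j+1)\rho$, the Gagliardo–Nirenberg inequality [10] on $I_k$ gives

$$\|w^{(j)}\|_2\le C\left(\|w^{(r)}\|_2^{\,b}\,\|w\|_1^{1-b}+\|w\|_1\right)\le C'E_k^{1/2+\rho}.$$

Choose a smooth cutoff $\eta\ge0$, supported in the interior of $I_k$ and equal to $1$ on $I_{k+1}$, with $|\eta^{(j)}|\le C2^{jk}$ for $j\le r$. Multiply the differential inequality by $\eta$. Integrate by parts until no derivative of $w$ has order above $r$.

The principal term is $\int\eta(w^{(r)})^2$. Every other term contains a derivative of $w$ of order below $r$. Therefore

$$E_{k+1}\le C_*2^{rk}E_k^{1+\rho},$$

where $C_*$ depends only on $I,r,c,N$. If $C_*\varepsilon^\rho\le2^{-r/\rho}$, induction gives $E_k\le\varepsilon2^{-rk/\rho}\to0$. $\square$

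**Lemma 5.** *Fix $s$ and $T$. Suppose that $\Gamma$ is positive definite on the range of $S_0\succeq0$, and that the extremal for $(S_0,X_0)$ has a fractional interval. Then every extremal for every sufficiently close pair $(S,X_0')$, with $S\succeq0$, has a fractional interval.*

**Proof:** Take any extremals $Z_k$ whose data converge to $(S_0,X_0)$. Comparison with $a=0$ in (7) bounds $\int X_k^\top QX_k$. This bounds $\mu_k$, and then $v_k$, $Z_k$ and $\dot Z_k$, uniformly. Any subsequential limit, uniform for $Z_k$ and weak-$*$ for $\theta_k$, satisfies (4) and (6). By uniqueness, $Z_k$ converges uniformly to the given extremal.

Put $w=\psi^\top S\psi-s$. By (10), its derivatives of order below $2r$ are polynomials in $(Z,S)$. Moreover,

$$(-1)^rw^{(2r)}=F-\gamma\theta,\qquad \gamma=2\psi^\top S\Gamma S\psi,$$

where $F$ is also a polynomial in $(Z,S)$.

On the fractional interval of the limit, $w=0$, $\gamma>0$ and $F=\gamma\theta$ a.e. Hence $F\ge2c$ and $\gamma-F\ge2c$ on some compact subinterval $I$, for some $c>0$. For large $k$, we have $F_k\ge c$ and $\gamma_k-F_k\ge c$ on $I$. Rule (6) then gives $(-1)^rw_kw_k^{(2r)}\le-c|w_k|$.

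Since $w_k\to0$ in $C^r(I)$, Lemma 4 gives $w_k=0$ on the middle half of $I$ for large $k$. There $\theta_k=F_k/\gamma_k\in(0,1)$. $\square$

## 4 Plants That Always Admit an Optimal Schedule

### 4.1 Single Switching Instant

If $\nu=2$, Lemma 2 gives $r=1$ and $d(\sigma)=\sigma^2-\alpha$ with $\alpha\ge0$. Computing $M^2\mathcal B$ shows that Class I is exactly the class of plants with

$$A^2B=\alpha B\ \text{ for some scalar }\alpha,\qquad (QA-A^\top Q)B=0. \tag{15}$$

**Proposition 1.** *For a Class I plant and all data, (2) has a unique minimizer. Its schedule is $z=1$ on $[0,t_{sw})$ and $z=0$ afterward, for some $t_{sw}\in[0,T)$.*

**Proof:** The extremal is unique by Lemmas 1 and 2. Equation (12) reads $\ddot\psi=\alpha\psi+\theta\Gamma S\psi$. For $f=\psi^\top S\psi$,

$$\ddot f=2\dot\psi^\top S\dot\psi+2\alpha f+2\theta\,\psi^\top S\Gamma S\psi\ge0 .$$

Thus $f$ is convex and nonnegative, with $f(T)=0$. It is nonincreasing, and strictly decreasing wherever it is positive. It therefore equals $s$ at most once, and $\theta$ has the stated form. Lemma 1 completes the proof. $\square$

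### 4.2 Finitely Many Switching Instants

For a Class II plant, put $\kappa=\Gamma/R$ and write $\ell(\sigma)=(-1)^r\sigma^{2r}+\sum_{j<2r}a_j\sigma^j$. Fix $\tau>0$ with

$$\kappa\tau^{2r}+\sum_{j<2r}|a_j|\tau^{2r-j}<1. \tag{16}$$

This choice does not involve $s$, $T$ or $X_0$.

**Proposition 2.** *For a Class II plant, the following hold.*

1. *For all data, (2) has a unique minimizer. It has at most $2r(r+1)\lceil T/\tau\rceil$ sensing intervals.*
2. *For all $R,s,T$, there is an initial state whose optimal schedule starts off and later turns on.*

**Proof for (1):** The unique extremal satisfies (14), with $y=\psi/\sqrt{sR}$. Almost everywhere on $\{|y|=1\}$, the derivatives $\dot y,\dots,y^{(2r)}$ vanish, so $\ell(0)+\kappa\theta=0$. Since $\ell(0)=q(0)^2\ge0$, we get $\theta=0$ a.e. on this set. Thus $\theta$ is the indicator of $\{|y|>1\}$, and Lemma 1 gives the unique minimizer.

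Let $I$ be a compact interval of length at most $\tau$. Suppose that $Lf+bf=0$ on $I$, with $|b(t)|\le\kappa$, and that $f$ has $2r$ zeros counted with multiplicity. Rolle's theorem gives $\|f^{(j)}\|_\infty\le\tau^{2r-j}\|f^{(2r)}\|_\infty$, so (16) forces $f=0$.

Taking $b=\kappa\theta$ shows that $I$ splits into at most $2r$ subintervals on which $y$ keeps one sign. Taking $b=0$ shows that $L$ is disconjugate on $I$. By Pólya's theorem [11, Chapter 3], it then factors as $L=\pm g_{2r}Dg_{2r-1}\cdots Dg_0$, with smooth positive functions $g_j$.

Consider a subinterval with $y\ge0$; the other sign is symmetric. For every $\beta>1$,

$$L(y-\beta)=-\kappa\theta y-\ell(0)\beta\le0.$$

Each differentiation in the factorization loses at most one sign change. Hence $y-\beta$ has at most $2r$ sign changes. If $r+2$ components of $\{y>1\}$ met the subinterval, it would have at least $2r+2$ for $\beta$ close to $1$. So at most $r+1$ components meet each subinterval, and the bound follows.

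**Proof for (2):** Since $r\ge2$, Lemma 3 gives an extremal with $y(0)=0$ and $\dot y(0)$ arbitrarily large. If $|y|\le1$ throughout, then $\theta=0$ and $Ly=0$. The space $\ker L$ is finite-dimensional, so this would bound $\dot y(0)$. For large $\dot y(0)$, the sensor is therefore off initially and on during a later interval. $\square$

## 5 Plants That May Admit No Optimal Schedule

Class III consists of the plants with $\nu>2r$, and those with $m\ge2$ and $\nu=2r\ge4$. Existence fails for a different reason in each case.

### 5.1 One Input with ν > 2r

In this case a regulator with no input cost keeps acting after its initial transient. We show that a small sensing price makes it deliver this action through a fractional duty cycle. The proof uses the classical Goh transformation [12] and the zero-dynamics normal form [13].

**Proposition 3.** *Let $m=1$, $\nu>2r$ and $T>0$. There is a proper subspace $E\subset\mathbb R^n$ with the following property. For each $X_0\notin E$, there is $\varepsilon>0$ such that the unique extremal has a fractional interval whenever $s\le\varepsilon$ and $R\le\varepsilon s$. For these data, (2) has no minimizer.*

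**Proof:** Define

$$\mathcal K_j=\operatorname{span}\{M^i\mathcal B:i<j\},\quad \mathcal V=\{Z:\mathcal CM^iZ=0\text{ for }i<2r\},\quad \Lambda=\{Z:\mu=0\}.$$

By (9), the matrix $(\mathcal CM^{i+j}\mathcal B)_{0\le i,j<2r}$ is invertible. Also $\mathcal K_r\subset\Lambda$, and the first $r$ equations defining $\mathcal V$ hold automatically on $\Lambda$. Counting dimensions gives

$$\mathbb R^{2n}=\mathcal K_{2r}\oplus\mathcal V,\qquad \Lambda=\mathcal K_r\oplus(\mathcal V\cap\Lambda). \tag{17}$$

Call a trajectory $(\bar Z,\bar v)$ *null* if its output $\bar\psi$ vanishes identically. By (10), the null trajectories are obtained by choosing $\bar Z(T)\in\mathcal V\cap\Lambda$ and using the feedback $\bar v=(-1)^r\Gamma^{-1}\mathcal CM^{2r}\bar Z$. They are analytic and form a space of dimension $n-r$.

*Step 1: Some null trajectory has a nonzero input.* Let $\perp$ denote the complement with respect to the form $\Omega$. By (11), $\mathcal V=\mathcal K_{2r}^\perp$ and $\mathcal K_\nu^\perp=\bigcap_{j\ge0}\ker\mathcal CM^j$. Also $\Lambda^\perp=\Lambda$.

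Suppose every null trajectory has zero input. Then $\mathcal V\cap\Lambda\subset\mathcal K_\nu^\perp$. Taking complements and using (17) gives

$$\mathcal K_\nu\subset\mathcal K_{2r}+\Lambda=\mathcal K_{2r}\oplus(\mathcal V\cap\Lambda).$$

Thus $\mathcal W=\mathcal K_\nu\cap\mathcal V$ lies in $\mathcal V\cap\Lambda$. It follows that $\mathcal W=\mathcal K_\nu\cap\mathcal K_\nu^\perp$, which is $M$-invariant. An $M$-invariant subspace of $\Lambda$ corresponds to an $A$-invariant subspace of $\ker Q$, so observability gives $\mathcal W=0$. This contradicts $\dim\mathcal W=\nu-2r>0$.

*Step 2: Definition of $E$.* Every initial state has a unique representation

$$X_0=\bar X(0)+\sum_{j<r}c_jA^jB, \tag{18}$$

with $\bar Z$ a null trajectory. By dimension, it suffices to check uniqueness for $X_0=0$. Equations (9) and (10) give $\bar\mu^\top A^jB=0$ for $j<r$, so $\bar\mu(0)^\top\bar X(0)=0$. Then (5) gives $Q\bar X\equiv0$, and hence $\bar\mu\equiv0$. Thus $\bar Z(0)\in\mathcal K_r\cap\mathcal V=0$, and all $c_j$ vanish.

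Let $E$ be the set of $X_0$ for which $\bar v\equiv0$ in (18). It is a proper subspace by Step 1.

*Step 3: The limit of small weights.* Fix $X_0\notin E$, and let $s\to0$ and $R/s\to0$ along any sequence. For any input $v$ with state $X$ starting at $X_0$, put $\tilde X=X-\bar X$. Equations (5) and (18) give

$$\int_0^T X^\top QX\,dt=\int_0^T\bar X^\top Q\bar X\,dt+\int_0^T\tilde X^\top Q\tilde X\,dt. \tag{19}$$

Define $\xi$ by $\xi^{(r)}=v-\bar v$ and $\xi^{(r-1-j)}(0)=c_j$ for $j<r$. Differentiation verifies that

$$\tilde X(t)=\sum_{j<r}A^jB\,\xi^{(r-1-j)}(t)+\int_0^te^{A(t-t')}A^rB\,\xi(t')\,dt'. \tag{20}$$

Hence $Q^{1/2}\tilde X$ equals $Q^{1/2}A^{r-1}B\xi$ plus a Volterra integral of $\xi$. The norms $\|Q^{1/2}\tilde X\|_2$ and $\|\xi\|_2$ are therefore equivalent.

There are smooth functions $\xi$ with the prescribed initial values and arbitrarily small $L^2$ norm. For each fixed one, the second term of (7) is at most $R\|v\|_2^2+sT$, which tends to zero. Since the extremal minimizes (7), equation (19) shows that it satisfies $\|Q^{1/2}\tilde X\|_2\to0$.

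From now on, $Z$ is the extremal and $\tilde Z=Z-\bar Z$. We have $\xi\to0$ in $L^2$, so $\tilde X\to0$ in distributions by (20). Also $\tilde\mu\to0$ in $H^1$, so $\psi\to0$ in $H^r$ by (9) and (10).

Let $\Pi$ be the projection onto $\mathcal V$ along $\mathcal K_{2r}$, and write

$$\tilde Z=\zeta+\sum_{j<2r}\beta_jM^j\mathcal B,\qquad \zeta=\Pi\tilde Z.$$

The $\beta_j$ are fixed linear combinations of $\psi,\dots,\psi^{(2r-1)}$, and $\beta_{2r-1}=(-1)^{r-1}\psi/\Gamma$. Projecting (4) gives

$$\dot\zeta=\Pi M\zeta+\beta_{2r-1}\Pi M^{2r}\mathcal B.$$

Thus $\zeta(t)=e^{\Pi Mt}\zeta(0)+o(1)$ uniformly. The first term lies in a fixed finite-dimensional space, and $\zeta\to0$ in distributions. Hence $\zeta\to0$ uniformly.

*Step 4: The fractional interval.* Put $w=\psi-\sqrt{sR}$. Applying (10) to $\tilde Z$ now gives

$$Pw=-\Gamma(v-\hat v),\qquad \hat v\to\bar v\ \text{ uniformly},$$

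for a fixed operator $P$ of the form in Lemma 4. Replacing $X_0$ by $-X_0$ if necessary, choose a compact interval $I$ on which $\bar v\ge2c>0$.

Where $w>0$, rule (6) gives $v>\sqrt{s/R}$, which tends to infinity. Where $w<0$, it gives $v\le0$. Eventually, therefore, $wPw\le-\Gamma c|w|$ on $I$. Since $w\to0$ in $H^r$, Lemma 4 gives $w=0$ on the middle half of $I$. There

$$\theta=\hat v\sqrt{R/s}\in(0,1).$$

The sequence was arbitrary, so the required $\varepsilon$ exists. Nonexistence follows from Lemma 1. $\square$

### 5.2 Several Inputs with ν = 2r ≥ 4

Here the null trajectories have zero input by (12), so the previous mechanism is absent. The obstruction comes from the shared switch. In (14), the second component acts as a moving threshold $\sqrt{1-y_2^2}$ for the first. We choose this threshold so that the first component must follow it.

**Proposition 4.** *Let $m\ge2$ and $\nu=2r\ge4$. For all $s,T>0$, there are $R\succ0$ and $X_0$ whose extremal has a fractional interval.*

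**Proof:** It suffices to construct a two-component solution of (14) with a fractional interval, on some $[t_0,T_1]$ with $0<t_0<T_1\le T$. Set the other components to zero, apply Lemma 3, and translate the extremal so that it ends at $T$. It can then be continued backward to time zero. Indeed, (4) and (6) define an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth, and such inclusions have global solutions [14, Chapter 2].

*Step 1: The threshold.* Put $p=1$ if $r$ is even and $p=3$ if $r$ is odd. Then $p\le r$ and $2r-p-1>0$. Consider the polynomial

$$\chi_0(x)=1-\frac{\int_0^xt^{p-1}(1-t)^{r-1}dt}{\int_0^1t^{p-1}(1-t)^{r-1}dt},$$

whose degree is below $2r$. Let $\chi$ solve $L\chi=0$, with $x\mapsto\chi(T_1x)$ having the same derivatives of order below $r$ as $\chi_0$ at $x=0$ and $x=1$.

As $T_1\to0$, the rescaled equation tends to $D^{2r}\chi=0$, for which this boundary value problem is uniquely solvable. Hence $\chi$ exists for small $T_1$, and $\chi(T_1\,\cdot)\to\chi_0$ in $C^r$. Fix $T_1\le\min(T,1)$ so small that $\chi^{(p)}(0)<0$. For small $t>0$,

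$$h(t):=\sqrt{1-\chi(t)^2}=t^{p/2}b(t),$$

where $b$ is analytic near zero and $b(0)>0$. Therefore

$$g:=-Lh=(-1)^{r-1}b(0)\prod_{j=0}^{2r-1}\Big(\frac p2-j\Big)\;t^{p/2-2r}\,(1+O(t)).$$

The product is negative for $p=1$ and positive for $p=3$. Thus the leading coefficient is positive in both cases. Fix $t_1<T_1/2$ and $c_0>0$ such that $h>0$ and $g\ge2c_0t^{p/2-2r}$ on $(0,2t_1]$.

Fix a smooth cutoff $0\le\eta\le1$, equal to $1$ on $[0,t_1]$ and supported in $[0,2t_1)$. Products with $\eta$ are extended by zero. Put $C_0=1+\max_{[t_1,T_1]}|L(\eta h)|$.

*Step 2: The solution.* Let $0<t_0<t_1/2$. Choose $\kappa_1$ with $\kappa_1h>2g$ on $[t_0,t_1]$, and put $\kappa_2=\delta$. By Lemma 3, solve (14) on $[t_0,T_1]$ so that $(y_1,y_2)$ and $(h,\chi)$ have the same derivatives of order below $r$ at $t_0$.

Then $y_2-\chi\in H_0^r$ and $L(y_2-\chi)=-\delta\theta y_2$. Testing with $y_2-\chi$ and using (13) gives $\|y_2-\chi\|_{H^r}=O(\delta)$. The equation then gives $y_2\to\chi$ in $W^{2r,\infty}$ as $\delta\to0$. Hence $h_\delta=\sqrt{1-y_2^2}$ tends to $h$ in $W^{2r,\infty}(t_0,2t_1)$.

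Fix $\delta$, depending on $t_0$, so small that $h_\delta>0$ on $[t_0,2t_1]$ and, with $g_\delta=-Lh_\delta$,

$$g_\delta\ge c_0t^{p/2-2r},\quad \kappa_1h_\delta\ge2g_\delta\ \text{ on }[t_0,t_1];\qquad |L(\eta h_\delta)|\le C_0\ \text{ on }[t_1,T_1]. \tag{21}$$

*Step 3: An estimate independent of $t_0$.* Put $w=y_1-\eta h_\delta\in H_0^r(t_0,T_1)$. On $[t_0,t_1]$, we have $Lw=g_\delta-\kappa_1\theta y_1$. If $w>0$, then $\theta=1$ and $y_1>h_\delta$. If $w<0$, then $\theta y_1\le0$. By (21),

$$wLw\le-g_\delta|w|\quad\text{on }[t_0,t_1]. \tag{22}$$

On $[t_1,T_1]$, the condition $\theta>0$ implies $|y_1|\ge\eta h_\delta$. Thus $\theta y_1w\ge0$ and $wLw\le C_0|w|$ there. Integrating and using (13), we obtain

$$C^{-1}\|w\|_{H^r}^2+c_0\int_{t_0}^{t_1}t^{p/2-2r}|w|\,dt\le C_0\|w\|_1\le C_0\|w\|_{H^r}.$$

Both terms on the left are therefore bounded independently of $t_0$.

*Step 4: Rescaling.* For $x\in[1,2]$, put $W(x)=t_0^{-p/2}w(t_0x)$. Step 3 gives

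$$\int_1^2\left((W^{(r)})^2+|W|\right)dx=O\big(t_0^{\,2r-p-1}\big)\to0\quad\text{as }t_0\to0.$$

The operators $P=t_0^{2r}\ell(D/t_0)$ have leading term $(-1)^rD^{2r}$ and uniformly bounded coefficients. By (21) and (22), $WPW\le-c_02^{-2r}|W|$. For small $t_0$, Lemma 4 gives an interval on which $w=0$. There $\theta=g_\delta/(\kappa_1h_\delta)\in(0,\tfrac12]$. $\square$

### 5.3 The Classification

**Theorem 1.** *Consider (1)–(2), with $(Q,A)$ observable and $B$ of full column rank.*

1. *A minimizer exists for all data if and only if the plant is in Class I or II. It is then unique.*
2. *A minimizer of the form "sense, then stop" exists for all data if and only if the plant is in Class I, that is, (15) holds.*
3. *In Class III, for every $s,T>0$, there is a nonempty open set of pairs $(R,X_0)$, with $R\succ0$, on which the infimum is not attained.*

**Proof:** Given Propositions 1 and 2, only part 3 remains.

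Suppose first that $\nu>2r$. Choose $e\in\mathbb R^m$ outside $\ker\Gamma$ and outside $\ker(d_1(M)\mathcal B)$ for every proper monic divisor $d_1$ of $d$. This is possible because these are finitely many proper subspaces. The single-input plant $(A,Be,Q)$ then has the same $r$ and $\nu$.

Its extremals with input weight $R_1$ are the extremals of the original plant with $S_0=ee^\top/R_1$. Proposition 3 gives one with a fractional interval, and the scaling in Section 3.1 adjusts $s$ to the prescribed value. The matrix $\Gamma$ is positive definite on the range of $S_0$.

If instead $m\ge2$ and $\nu=2r\ge4$, Proposition 4 gives an extremal with a fractional interval, and $\Gamma\succ0$.

In both cases, Lemma 5 gives a nonempty open set of $(S,X_0)$, with $S\succ0$, on which every extremal has a fractional interval. By Lemma 1, no minimizer exists for $R=S^{-1}$. $\square$

#### Observations

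Every solution of the TPBVP in [1, Section 3.3] is a binary extremal, so it is globally optimal by Lemma 1. For the data in part 3, that TPBVP has no solution.

If $Q\succ0$, then $r=1$ and Class II is impossible. Either one switch always suffices, or the optimum sometimes fails to exist. For $n\ge2$ and fixed $Q\succ0$, the condition $(QA-A^\top Q)B=0$ is a nontrivial polynomial constraint. Almost every $(A,B)$ is therefore in Class III.

If $m=1$ and $Q=C^\top C$ for a row vector $C$, then $\nu=2r$ holds exactly when $r=n$. Indeed, $r=n$ gives $2r\le\nu\le2n=2r$. If $r<n$, the zero dynamics give a nonzero trajectory with $CX\equiv0$ and $\mu\equiv0$. If also $\nu=2r$, equation (12) would force $v\equiv0$, contradicting observability. Thus *a minimal single-input, single-output plant admits an optimal schedule for all data if and only if it has no zeros.*

## 6 Examples

### 6.1 A Singular Interval in Closed Form

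Consider an integrator with a constant load:

$$\dot x_1=x_2+zu,\quad \dot x_2=0,\quad Q=\operatorname{diag}(1,0),\quad R=s=1,\quad X_0=(0,-\tfrac12).$$

Here $r=1$ and $\nu=3$. For $T>2$, the unique extremal has $x_1=0$, $\psi=1$ and $\theta=\frac12$ on $[0,T-2]$. Afterward,

$$\theta=0,\qquad x_1=-\tfrac12(t-T+2),\qquad \psi=1-\tfrac14(t-T+2)^2.$$

By (8), $\inf J=T-\frac43$. No measurable on/off schedule attains this value.

### 6.2 The Plant of Tran, Ngo and Das

The optimized-input simulations in [1] use

$$A=\begin{bmatrix}0&1\\-16&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\operatorname{diag}(5000,0).$$

Here $r=n=2$, so the plant is in Class II. Those simulations concern a problem with a unique optimum and finitely many switches.

Any positive weight on $x_2$ changes $r$ to $1$. Since $A^2B=(1,-15)^\top$ is not a multiple of $B$, the plant then belongs to Class III, and Proposition 3 applies.

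### 6.3 An Unstable Plant with One Switch

Take the normalized inverted pendulum $\dot x_1=x_2$, $\dot x_2=x_1+zu$, with $Q=I$. Its matrix $A$ is symmetric and satisfies $A^2=I$, so (15) holds. Sensing first and then stopping is optimal for all data.

### 6.4 Two Axes with One Sensor

A double integrator with a position weight has $r=n=2$ and is in Class II. Two copies that share one switch describe a point mass in the plane. This plant has $m=2$ and $\nu=2r=4$, so it is in Class III. Sharing a sensor can therefore destroy existence even when the axes are decoupled and neither has a zero.

## 7 Conclusion

For the finite-horizon sensing-cost problem with optimized input, the integers $m$, $r$ and $\nu$ decide whether an optimal schedule always exists and whether it is always "sense, then stop". Existence fails through fractional singular intervals, which persist under perturbation of the input weight and the initial state.

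The classification quantifies over all input weights $R$. A Class III plant may still have optimal schedules for a particular $R$, and the multi-input counterexamples above use unequal channel weights. A classification for prescribed $R$, and the effects of terminal costs, input bounds and predefined gains, are not addressed here.
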